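# The Nonnegative $l_0$ Norm Minimization under Inexact Generalized $Z$-matrix Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the nonnegative $l_0$ norm minimization in which some or all of the equations may be violated and the residual is penalized by a weighted $l_1$ norm. For every generalized $Z$-matrix and every nonnegative observation vector, we show that this problem is solved exactly by an $l_p$ ($0<p\le 1$) minimization in a lifted space, and in particular by one linear program of quadratic size. The theorem of Luo, Qin, Kong and Xiu is the case in which no violation is allowed. The result rests on a convex hull formula, which holds for all nonnegative observations if and only if the matrix is a generalized $Z$-matrix up to the order of its columns. The problem becomes NP-hard if one observation may be negative. It also becomes NP-hard, with the weights part of the input, for every nonlinear continuous nondecreasing loss vanishing only at zero. An application to power control is given.

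**Key words.** Nonnegative $l_0$ norm minimization, generalized $Z$-matrix, inexact measurement, exact relaxation, least element

**AMS subject classifications.** 90C26, 90C05, 94A12, 15B48

## 1 Introduction

Compressed sensing [3, 7] seeks a sparse signal that explains a set of linear measurements. For nonnegative signals and exact data, the basic model is

$$(L_0)\qquad \min\ \|x\|_0\quad \text{s.t.}\quad Ax=b,\ x\ge 0,$$

where $A\in\mathbb R^{m\times n}$ and $m\le n$. Problems of this type are NP-hard [14], so one looks for conditions under which a tractable relaxation is exact.

Luo, Qin, Kong and Xiu [13, Theorem 3.3] found a condition that involves only signs. Suppose that the off-diagonal entries of $A$ are nonpositive, that $b\ge0$, and that $(L_0)$ is feasible. Then the feasible set has a least element $x^*$. This vector is the unique minimizer of $\|x\|_p$ for every $p\in[0,1]$, and $\|b\|_0\le\|x^*\|_0\le m$.

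The last inequality shows how much the theorem depends on exact data. An arbitrarily small error can make every entry of $b$ positive. Then $(L_0)$ is either infeasible or has a solution with $m$ nonzero entries, however sparse the signal was. We therefore consider

$$(R_0)\qquad \begin{array}{ll}\min & \lambda^\top \operatorname{sgn}(x)+c^\top x+w^\top|Ax-b|\\ \text{s.t.} & (Ax-b)_E=0,\quad x\ge0 .\end{array}$$

Here $\operatorname{sgn}$ and $|\cdot|$ act entrywise, $\lambda>0$, $w>0$ and $c\ge0$ are weight vectors, and $E\subseteq\{1,\dots,m\}$ indexes the equations that must hold exactly. Let $e$ be the all-ones vector, and take $\lambda=\tau e$, $w=e$, $c=0$. Then $E=\{1,\dots,m\}$ gives $(L_0)$, while $E=\emptyset$ gives the minimization of $\tau\|x\|_0+\|Ax-b\|_1$ over $x\ge0$. Two questions arise:

1. Do the sign conditions of [13] still yield an exact tractable relaxation?
2. Can the sign conditions, or the $l_1$ loss, be changed?

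The least element approach has been applied to linear complementarity problems with $Z$-matrices by Shang, Zhang and Xiu [15], and to $Z$-tensors by Luo, Qi and Xiu [12]. Other exactness conditions were given by Chen and Xiang [4] and by Zhao [17]. These results concern constraints that hold exactly. In $(R_0)$, sparsity competes with accuracy, and usually no point is best in both respects.

For penalized problems, the closest work we know is based on submodularity. Atamtürk and Gómez [1] proved polynomial solvability for a positive definite quadratic loss with a $Z$-matrix Hessian and a linear term of one sign. Liu, Atamtürk, Gómez and Küçükyavuz [9] gave an exact semidefinite relaxation of that problem with exponentially many inequalities. Bunton and Tabuada [2] treated more general losses that are submodular in $x$. The loss in $(R_0)$ need not be submodular in $x$, as $|x_1-x_2-x_3|$ shows.

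In this paper, we introduce the polyhedron $\mathcal P$ of all $(x,r,z,y^1,\dots,y^n)$, with $r\in\mathbb R^m$ and $x,z,y^j\in\mathbb R^n$, such that

$$\begin{aligned}&Ax+r\ge b,\qquad x\ge0,\quad r\ge0,\quad 0\le z\le e,\\ &Ay^j+r\ge(1-z_j)\,b,\qquad y^j\ge0,\quad y^j_j=0\qquad (j=1,\dots,n).\end{aligned}\tag{1.1}$$

Thus $1-z_j$ is a fraction of $b$ that can be covered, up to the residual $r$, without column $j$. For $0<p\le1$, the relaxation is

$$(R_p)\qquad \begin{array}{ll}\min & \sum_{j=1}^n\lambda_jz_j^p+c^\top x+w^\top r\\ \text{s.t.} & (x,r,z,y^1,\dots,y^n)\in\mathcal P,\quad r_E=0 .\end{array}$$

Under the sign conditions of [13], we prove that $(R_p)$ solves every feasible instance of $(R_0)$. No symmetry, nonsingularity or bound on the noise is assumed, and $Ax=b$ need not be solvable. To our knowledge, even the polynomial solvability of $(R_0)$ has not appeared before.

For the second question, we show that the underlying convex hull formula characterizes the matrix class. We also show that one negative observation, or any nonlinear continuous nondecreasing loss vanishing only at zero, leads to NP-hardness.

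Several ingredients are classical. The vectors $y^j$ stand for the products $(1-z_j)x$, as in the linearization method of Sherali and Adams [16]. Rounding by level sets comes from Lovász [11], least elements from Cottle and Veinott [6], and monotone parametric solutions from Cottle [5]. Our key step is to differentiate a path of least elements. Its slopes split a fractional point of $\mathcal P$ into sparse approximate solutions of $Ax=b$.

Section 2 establishes this decomposition. Section 3 contains the exact relaxation theorem, its consequences and its limits. Section 4 treats the application.

## 2 Generalized $Z$-matrix

In this section, we recall the least element property and derive the decomposition from it. We write $[m]=\{1,\dots,m\}$. The support of $x$ is $I(x)$, the indicator vector of a set $S$ is $\chi_S$, and $e^j$ is the $j$th unit vector.

**Definition 2.1** ([13]) *A matrix $A\in\mathbb R^{m\times n}$ with $m\le n$ is a generalized $Z$-matrix, written $A\in\mathbb Z_{m\times n}$, if $A_{ij}\le0$ whenever $i\ne j$.*

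The next fact is known; see [6] and [13, Proposition 2.4]. We include the short proof.

**Lemma 2.2** *Let $A\in\mathbb Z_{m\times n}$ and $d\in\mathbb R^m$. If $G(d):=\{x\ge0: Ax\ge d\}$ is nonempty, then it has a least element $\ell(d)$. If $\ell_j(d)>0$, then $j\le m$ and $(A\ell(d))_j=d_j$.*

**Proof.** Let $x,y\in G(d)$ and $i\in[m]$, with $x_i\le y_i$, say. Then $(A\min\{x,y\})_i\ge(Ax)_i\ge d_i$. So $G(d)$ is closed under entrywise minima, and a minimizer of $e^\top x$ over $G(d)$ is its least element. A small decrease of a positive coordinate $j$ can violate only row $j$, which gives the second assertion. $\square$

For $b\ge0$, we call $u\in\mathbb R^n_+$ *complementary* if $I(u)\subseteq[m]$, $Au\le b$, and $(Au)_i=b_i$ for all $i\in I(u)$. For $z\in[0,1]^n$ and $s\in[0,1)$, put $S_s:=\{j: z_j>s\}$. Then

$$S_0=I(z),\qquad \int_0^1\chi_{S_s}\,ds=z. \tag{2.1}$$

**Proposition 2.3** *Let $A\in\mathbb Z_{m\times n}$, $b\in\mathbb R^m_+$ and $(x,r,z,y^1,\dots,y^n)\in\mathcal P$. There is a right-continuous step function $u:[0,1)\to\mathbb R^n_+$, with finitely many steps and complementary values, such that*

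$$I(u(s))\subseteq S_s\ \text{ for all } s,\qquad \int_0^1u(s)\,ds\le x,\qquad \int_0^1|Au(s)-b|\,ds\le r. \tag{2.2}$$

**Proof.** Since $b\ge0$, the sets $G(tb-r)$ decrease as $t$ runs through $[0,1]$, and all of them contain $x$. Hence

$$v(t):=\ell(tb-r),\qquad t\in[0,1],$$

is well defined and nondecreasing, with $v(1)\le x$. Also $v(0)=0$, because $r\ge0$.

The epigraph of $v_j(t)=\min\{\xi_j:\xi\in G(tb-r)\}$ over $[0,1]$ is a projection of a polyhedron. So $v$ is continuous and piecewise affine, with finitely many pieces. Let $u(s)$ be the left derivative of $v$ at $t=1-s$. This is a nonnegative right-continuous step function, and $\int_0^1u(s)\,ds=v(1)\le x$.

Consider an open interval on which $v$ is affine with slope $u$. On it, each $v_i$ is either positive throughout or identically zero.

- If $v_i$ is positive, Lemma 2.2 gives $i\le m$ and $(Av(t))_i=tb_i-r_i$ on the interval. Differentiating yields $(Au)_i=b_i$.
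- If $v_i$ is zero, then $u_i=0$. For $i\le m$, the signs of $A$ give $(Au)_i\le0\le b_i$.

Thus every slope is complementary. In particular $|Au(s)-b|=b-Au(s)$, so

$$\int_0^1|Au(s)-b|\,ds=b-Av(1)\le r .$$

Finally, $y^j\in G((1-z_j)b-r)$ and $y^j_j=0$. Therefore $v_j$ vanishes on $[0,1-z_j]$, and $u_j(s)=0$ whenever $s\ge z_j$. This is the inclusion $I(u(s))\subseteq S_s$. $\square$

## 3 Main Results

In this section, we compare $(R_0)$ with $(R_p)$ and then examine the assumptions. Let $\mathcal F_E$ be the feasible set of $(R_0)$. Note that $\mathcal F_\emptyset=\mathbb R^n_+$. We begin with an observation valid for every matrix.

**Proposition 3.1** *Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Suppose that $x\ge0$, $r\ge0$, $Ax+r\ge b$ and $I(x)\subseteq S$. Then $z=\chi_S$ and $y^j=(1-z_j)x$ complete $(x,r)$ to a point of $\mathcal P$. In particular, the optimal value of $(R_p)$ is at most that of $(R_0)$.*

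**Proof.** For $j\in S$ we have $y^j=0$, and the constraint on $y^j$ reads $r\ge0$. For $j\notin S$ we have $y^j=x$ and $x_j=0$. For the last assertion, take $x\in\mathcal F_E$, $r=|Ax-b|$ and $S=I(x)$. $\square$

When residuals are allowed, replacing $\|x\|_0$ by $\|x\|_p^p$ in the original variables can fail for every choice of the penalty parameter.

**Example 3.2** Given $p\in(0,1]$, choose $\delta>0$ with $(2/\delta)^p>2$. Let $A=\operatorname{diag}(1,\delta)$ and $b=(1,2)^\top$. The unique nonnegative minimizer of $\frac32\|x\|_0+\|Ax-b\|_1$ is $(0,2/\delta)^\top$. Suppose that this point minimizes $\mu\|x\|_p^p+\|Ax-b\|_1$. Comparison with $x_1=1$ gives $\mu\ge1$, and comparison with $x_2=0$ gives $\mu(2/\delta)^p\le2$. No $\mu$ satisfies both.

The lifted relaxation is exact, as our main theorem shows. For $S\subseteq[m]$ with $A_{SS}$ nonsingular, let $x^S$ equal $A_{SS}^{-1}b_S$ on $S$ and zero elsewhere. We allow $S=\emptyset$, with $x^\emptyset=0$.

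**Theorem 3.3** *Let $A\in\mathbb Z_{m\times n}$, $b\in\mathbb R^m_+$, $\lambda>0$, $w>0$, $c\ge0$ and $p\in(0,1]$. Assume that $\mathcal F_E\neq\emptyset$.*

*(i) Problems $(R_0)$ and $(R_p)$ are solvable and have the same optimal value. For every solution of $(R_p)$, the set $S=I(z)$ lies in $[m]$, the matrix $A_{SS}$ is nonsingular, and $x^S$ solves $(R_0)$. Every solution of $(R_0)$ arises in this way.*

*(ii) Every solution $x$ of $(R_0)$ satisfies*
$$\|b\|_0\le\|x\|_0+\|Ax-b\|_0\le m .$$

*(iii) The solution set of $(R_0)$ has a least element $x^*$. If $x^*$ is the only solution, then every solution of $(R_p)$ has $z=\operatorname{sgn}(x^*)$ and $r=|Ax^*-b|$, and also $x=x^*$ when $c>0$.*

*(iv) Replace $\lambda$ by $\tau\lambda$ with $\tau>0$. If $\tau<\tau'$, each solution of $(R_0)$ for $\tau'$ is entrywise at most each solution for $\tau$. The solution is unique for all but at most $m$ values of $\tau$.*

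**Proof.** For $S\subseteq[n]$, define

$$f(S):=\min\{c^\top x+w^\top|Ax-b| : x\in\mathcal F_E,\ I(x)\subseteq S\},\qquad h(S):=f(S)+\lambda^\top\chi_S .$$

We set $f(S)=+\infty$ if there is no feasible point. Otherwise the minimum is attained, since it is a linear program bounded below.

Consequently $(R_0)$ is solvable, with value $\theta:=\min_S h(S)$, and the support of each solution minimizes $h$. Conversely, if $S$ minimizes $h$, then every minimizer for $f(S)$ solves $(R_0)$. Its support is exactly $S$, because $\lambda>0$.

*Step 1: the optimal values.* Take a feasible point of $(R_p)$ and the function $u$ of Proposition 2.3. Since $r_E=0$, every $u(s)$ lies in $\mathcal F_E$. By (2.2),

$$c^\top x+w^\top r\ \ge\ \int_0^1\big(c^\top u(s)+w^\top|Au(s)-b|\big)\,ds\ \ge\ \int_0^1f(S_s)\,ds. \tag{3.1}$$

Together with $z_j^p\ge z_j$ and (2.1), this gives

$$\sum_j\lambda_jz_j^p+c^\top x+w^\top r\ \ge\ \int_0^1h(S_s)\,ds\ \ge\ \theta. \tag{3.2}$$

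By Proposition 3.1, the value $\theta$ is attained in $(R_p)$. At any solution of $(R_p)$, equality therefore holds throughout (3.1) and (3.2). The integrands are right-continuous step functions. Hence, for every $s$, the set $S_s$ minimizes $h$ and $u(s)$ is a minimizer for $f(S_s)$. In particular, $I(z)=S_0$ minimizes $h$. Since $w>0$, we also obtain

$$r=\int_0^1|Au(s)-b|\,ds. \tag{3.3}$$

*Step 2: the form of the solutions.* Let $S$ minimize $h$, and let $x$ be any minimizer for $f(S)$. Proposition 3.1 extends $(x,|Ax-b|,\chi_S)$ to a solution of $(R_p)$, for which $S_s=S$ for all $s$. By Step 1, each $u(s)$ is a complementary minimizer for $f(S)$, and so has support $S$. Thus $S\subseteq[m]$ and $(Au(s)-b)_S=0$. Now (3.3) yields $A_{SS}x_S=b_S$.

Suppose that $S\ne\emptyset$, and put $u=u(0)$. By Lemma 2.2, the set $\{\xi\ge0:A_{SS}\xi\ge b_S\}$ has a least element. Extend it by zeros to $\bar u\in\mathbb R^n$, so that $\bar u\le u$.

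For $i\in S$ we have $(A\bar u)_i=b_i$. This follows from Lemma 2.2 if $\bar u_i>0$, and from $b_i\le(A\bar u)_i\le0\le b_i$ otherwise. For $i\in[m]\setminus S$ we have $(Au)_i\le(A\bar u)_i\le0\le b_i$. Hence $|A\bar u-b|\le|Au-b|$. So $\bar u$ is also a minimizer for $f(S)$, and $\bar u_S>0$.

If $A_{SS}d=0$, then both vectors $\bar u_S\pm\varepsilon d$ are nonnegative solutions of $A_{SS}\xi=b_S$ for small $\varepsilon>0$. Both are at least $\bar u_S$, so $d=0$. Thus $A_{SS}$ is nonsingular and $x=\bar u=x^S$. With Step 1, this proves (i).

We record one more consequence. If $x'\ge0$ and $(Ax')_S\ge b_S$, then $A_{SS}x'_S\ge b_S$. So, for every minimizer $S$ of $h$,

$$x'\ge0,\quad (Ax')_S\ge b_S\quad\Longrightarrow\quad x^S\le x'. \tag{3.4}$$

For (ii), the sets $S=I(x^S)$ and $I(Ax^S-b)$ are disjoint subsets of $[m]$. Their union contains $I(b)$, since $(Ax^S)_i\le0$ for $i\in[m]\setminus S$.

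*Step 3: submodularity.* Let $f(S)$ and $f(T)$ be finite. Lift minimizers for $f(S)$ and $f(T)$ by Proposition 3.1, using their absolute residuals and $z=\chi_S$, $z=\chi_T$ respectively. The midpoint of the two lifts is feasible for $(R_p)$. Its level sets are $S\cup T$ for $s<\frac12$ and $S\cap T$ for $s\ge\frac12$. Hence (3.1) gives

$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T). \tag{3.5}$$

The minimizers of $h$ are therefore closed under unions and intersections. Let $S^*$ be the smallest one. By (3.4), $x^*=x^{S^*}$ is the least solution of $(R_0)$.

If $x^*$ is the only solution, then at any solution of $(R_p)$ we have $S_s=S^*$ and $u(s)=x^*$ for all $s$. Then (2.1) and (3.3) determine $z$ and $r$. Moreover $x\ge x^*$ and $c^\top x=c^\top x^*$, so $x=x^*$ when $c>0$. This proves (iii).

*Step 4: dependence on $\tau$.* Put $h_\tau(S)=f(S)+\tau\lambda^\top\chi_S$. Let $S$ minimize $h_\tau$ and $T$ minimize $h_{\tau'}$, where $\tau<\tau'$. By (3.5),

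$$h_\tau(S)+h_{\tau'}(T)\ \ge\ h_\tau(S\cup T)+h_{\tau'}(S\cap T)+(\tau'-\tau)\lambda^\top\chi_{T\setminus S}.$$

Optimality forces $T\subseteq S$, and (3.4) gives $x^T\le x^S$.

Whenever the solution is not unique, the largest minimizer of $h_\tau$ minus the smallest is a nonempty subset of $[m]$. By the nesting just proved, these subsets are disjoint for different $\tau$. So there are at most $m$ such values of $\tau$. $\square$

**Remark 3.4** For $E=[m]$ we have $r=0$, and the path in Proposition 2.3 is the segment $v(t)=t\,\ell(b)$. Its only slope is the least feasible point of $(L_0)$, and (ii) becomes $\|b\|_0\le\|x^*\|_0\le m$. This recovers [13, Theorem 3.3].

For general $E$, part (i) allows the last $n-m$ columns to be deleted. Then $(R_1)$ is a linear program with $m^2+2m$ variables and $m^2+m$ constraints besides bounds. Thus, under the assumptions of Theorem 3.3, $(R_0)$ is solvable in polynomial time for rational data.

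The first corollary shows that the support found in [13] is still recovered from slightly perturbed observations.

**Corollary 3.5** *Let $A\in\mathbb Z_{m\times n}$. Let $x^0\neq0$ solve $(L_0)$ with right-hand side $b^0\ge0$, and put $J=I(x^0)$. Define*

$$f_0(T):=\min\{\|Ax-b^0\|_1: x\ge0,\ I(x)\subseteq T\},\qquad \gamma:=\min_{T\subsetneq J}\frac{f_0(T)}{|J\setminus T|}.$$

*Then $\gamma>0$. Suppose that $b\ge0$, $\|b-b^0\|_1\le\eta$ and $2\eta<\tau<\gamma-2\eta$. Then every solution of $(R_p)$ with $\lambda=\tau e$, $w=e$, $c=0$ and $E=\emptyset$ has $z=\operatorname{sgn}(x^0)$.*

**Proof.** Every nonnegative solution of $Ax=b^0$ is at least $x^0$, so $\gamma>0$. Since $f_0(J)=f_0(S\cup J)=0$, inequality (3.5) gives $f_0(S)\ge f_0(S\cap J)\ge\gamma|J\setminus S|$. Also $|f-f_0|\le\eta$. Hence, for $S\ne J$,

$$h(S)\ \ge\ \tau|J|-\eta+(\gamma-\tau)|J\setminus S|+\tau|S\setminus J|\ >\ \tau|J|+\eta\ \ge\ h(J).$$

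So $J$ is the only minimizer of $h$, and Theorem 3.3 (i) and (iii) apply. $\square$

If noise produces negative observations, they can first be replaced by zeros. This does not increase $\|b-b^0\|_1$.

The second corollary concerns a prescribed error tolerance.

**Corollary 3.6** *Let $A\in\mathbb Z_{m\times n}$, $b\ge0$ and $\beta\in(0,1)$. Suppose that some $k$-sparse $x\ge0$ satisfies $\|Ax-b\|_1\le\varepsilon$. Then two linear programs produce $\hat x\ge0$ with*

$$\|\hat x\|_0\le k/\beta,\qquad \|A\hat x-b\|_1\le\varepsilon/(1-\beta).$$

**Proof.** Minimize $e^\top z$ over $\mathcal P$ subject to $e^\top r\le\varepsilon$. By Proposition 3.1 the value is at most $k$, so $|S_\beta|\le k/\beta$. By (2.2), some $s\in[\beta,1)$ satisfies $\|Au(s)-b\|_1\le\varepsilon/(1-\beta)$, and $I(u(s))\subseteq S_\beta$. It remains to minimize $\|Ax-b\|_1$ over nonnegative vectors supported in $S_\beta$. $\square$

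We now turn to the assumptions. The counterpart of the multi-objective program in [13] is the simultaneous minimization of $x$, $|Ax-b|$ and $\operatorname{sgn}(x)$. Its image is

$$\mathcal V:=\{(u,\,|Au-b|,\,\operatorname{sgn}(u)):u\ge0\}.$$

Let $\mathcal Q$ be the projection of $\mathcal P$ onto $(x,r,z)$.

**Theorem 3.7** *Let $A\in\mathbb R^{m\times n}$ with $m\le n$. The identity*

$$\operatorname{conv}\mathcal V+\mathbb R^{2n+m}_+=\mathcal Q+\mathbb R^{2n+m}_+ \tag{3.6}$$

*holds for every $b\ge0$ if and only if some column permutation of $A$ is a generalized $Z$-matrix.*

**Proof.** The inclusion "$\subseteq$" always holds, by Proposition 3.1 and the convexity of $\mathcal Q$. For a generalized $Z$-matrix, (2.1) and (2.2) give a finite convex combination of points of $\mathcal V$ below any given point of $\mathcal Q$. This proves (3.6), whose validity is unaffected by column permutations.

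Conversely, assume (3.6) for every $b\ge0$. Let $A_{ij}>0$, and take $b=e^i$ and $x=e^j/A_{ij}$.

Suppose that $A_{ik}>0$ for some $k\ne j$. Put $y^j=e^k/A_{ik}$ and $y^l=x$ for $l\ne j$. Take $r_i=0$ and the other entries of $r$ large. Then $(x,r,0)\in\mathcal Q$. The only point of $\operatorname{conv}\mathcal V$ with last block zero is $(0,b,0)$, and $b\not\le r$. This contradicts (3.6).

Suppose that $A_{kj}>0$ for some $k\ne i$. Take $r_i=r_k=0$, the other entries of $r$ large, and all $y^l=0$. Then $(x,r,e)\in\mathcal Q$. Any $u$ occurring with positive weight in a convex combination below this point is a multiple of $e^j$, with $(Au)_i=1$ and $(Au)_k=0$. This is impossible.

Hence each row and each column has at most one positive entry. Since $m\le n$, a column permutation moves all these entries to the diagonal. $\square$

The last theorem concerns all algorithms, not only our relaxation. Part (i) includes least squares and every loss $t^q$ with $0<q\ne1$.

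**Theorem 3.8** *Each of the following problems is NP-hard for rational data with $A\in\mathbb Z_{m\times m}$.*

*(i) Find the support of a minimizer of*
$$\lambda^\top\operatorname{sgn}(x)+\sum_i w_i\,\varphi(|(Ax-b)_i|)$$
*over $x\ge0$, given $A$, $b\ge0$, $\lambda>0$ and $w>0$. Here $\varphi:\mathbb R_+\to\mathbb R_+$ is any fixed continuous nondecreasing function that vanishes exactly at $0$ and is not linear. Hardness persists when $(L_0)$ is feasible.*

*(ii) Minimize $\|x\|_0+\|Ax-b\|_1$ over $x\ge0$, where $b$ has exactly one negative entry.*

*(iii) Minimize $\|x\|_0$ subject to $\|Ax-b\|_1\le\varepsilon$ and $x\ge0$, where $b\ge0$.*

**Proof.** The maximum independent set problem is NP-hard on cubic graphs [8, problem GT20]. By taking complements, so is the clique problem on regular graphs.

*Part (i): a block for each edge.* We construct a fixed block of weighted equations involving two outside variables $s,t\ge0$. Let $g(s,t)$ be its cost, minimized over its own variables. We require that $g$ be continuous and nondecreasing, and that

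$$\Delta(s,t):=g(s,t)-g(s,0)-g(0,t)+g(0,0)$$

satisfy $\Delta(1,1)>0$. All data of the block will be rational and depend only on $\varphi$.

Suppose first that $\varphi$ is not concave. By continuity, there are rationals $\alpha\ge0$ and $\mu>0$ with $\varphi(\alpha+2\mu)+\varphi(\alpha)>2\varphi(\alpha+\mu)$. The single equation $-\mu s-\mu t=\alpha$, with weight 1, is a suitable block.

Now let $\varphi$ be concave. The ratio $\varphi(t)/t$ is nonincreasing and not constant, so $\varphi(2\mu)<2\varphi(\mu)$ for some rational $\mu>0$. Choose a rational $\alpha>0$ with $\varphi(\alpha)<\varphi(1)$. The right derivative of $\varphi$ at $\alpha$ is positive and finite.

Put $\psi(\xi)=\varphi(\alpha+\kappa\xi)-\varphi(\alpha)$. Then $\psi(2)/\psi(1)\to2$ as $\kappa\downarrow0$. Fix a rational $\kappa>0$ for which this ratio exceeds $\varphi(2\mu)/\varphi(\mu)$. A rational $\omega$ slightly above $\psi(1)/\varphi(\mu)$ then satisfies

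$$\psi(1)-\omega\varphi(\mu)<0<\psi(2)-\omega\varphi(2\mu). \tag{3.7}$$

The block has one variable $\xi$ of its own, whose $\lambda$-weight is $\nu$, and three equations

$$\mu\xi-\mu s=\mu,\qquad -\kappa\xi=\alpha,\qquad -\mu\xi-\mu t=0,$$

with weights $\omega$, $1$ and $\zeta$. The positive rationals $\zeta$ and $\nu$ are chosen below.

The loss of the block is concave in $\xi$ on $[0,1+s]$ and nondecreasing beyond. So either $\xi=0$ or $\xi=1+s$ is optimal. Both choices have costs that are continuous and nondecreasing in $(s,t)$, and hence so is $g$. Explicitly,

$$g(s,t)=\omega\varphi(\mu(1+s))+\varphi(\alpha)+\zeta\varphi(\mu t)+\min\{0,\ \nu+D(s,t)\},$$

where

$$D(s,t)=\psi(1+s)-\omega\varphi(\mu(1+s))+\zeta\big[\varphi(\mu(1+s+t))-\varphi(\mu t)\big].$$

For small $\zeta$, (3.7) gives $D(0,1)<0<D(1,1)$. Moreover,

$$D(0,1)-D(0,0)=\zeta[\varphi(2\mu)-2\varphi(\mu)]<0.$$

Choose $\nu$ with $D(0,1)<-\nu<\min\{0,D(0,0)\}$. Then $\Delta(1,1)\ge-\nu-D(0,1)>0$, as required.

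In either case, we add a second copy of the block with $s$ and $t$ exchanged. We may thus assume that $g$ is symmetric.

*Part (i): the reduction.* Choose $\eta>0$ and $\delta\in(0,1)$ such that $\Delta\ge\eta$ on $[1-\delta,1+\delta]^2$. Put $C=3(g(1,0)-g(0,0))$, and choose a rational $W$ with $W\varphi(\delta)>C+\eta$. Let

$$\rho:=\min_{t\ge0}\big\{W\varphi(|1-t|)+3(g(t,0)-g(0,0))\big\}\le C .$$

The minimum is attained in $(0,1]$. Choose a rational $\Lambda$ such that $a:=W\varphi(1)-\Lambda-\rho$ lies in $(0,\eta)$. Then $\Lambda>0$.

Given a cubic graph, assign to each vertex $i$ a variable $x_i$ with $\lambda$-weight $\Lambda$, and the equation $x_i=1$ with weight $W$. Assign to each edge $\{i,j\}$ a block with $(s,t)=(x_i,x_j)$.

To every equation without a positive coefficient, add a new variable with coefficient 1. Give it a $\lambda$-weight exceeding the objective value at the origin, so that it vanishes at every minimizer. In a suitable order, the resulting matrix is a triangular $Z$-matrix with positive diagonal, and $b\ge0$. So $(L_0)$ is feasible.

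After minimizing over the block variables, the objective equals, up to a constant,

$$\sum_i\pi(x_i)+\sum_{\{i,j\}}\Delta(x_i,x_j).$$

Here $\pi(0)=0$ and

$$\pi(t)=\Lambda+W\varphi(|1-t|)-W\varphi(1)+3(g(t,0)-g(0,0))\qquad(t>0),$$

so that $\min_{t>0}\pi(t)=-a$. A minimizer exists, because the objective is lower semicontinuous and does not increase when the $x_i$ are truncated at 1.

Suppose that $x_i>0$ at a minimizer. Since $g$ is nondecreasing, comparison with $x_i=0$ gives

$$W\varphi(|1-x_i|)\le W\varphi(1)-\Lambda=a+\rho<W\varphi(\delta).$$

Hence $|1-x_i|<\delta$. So $\Delta\ge\eta$ on edges with two positive ends, while $\Delta=0$ on all other edges. If such an edge existed, setting one end to zero would change the objective by at most $a-\eta<0$.

The positive vertices therefore form an independent set. The best value for an independent set $S$ is $-a|S|$. Thus every minimizer yields a maximum independent set.

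*Part (ii).* Let $(V,\mathcal E)$ be a $d$-regular graph with $N$ vertices, let $2\le k\le N$, and put $\sigma=1/(2N^2)$. Write $\mathcal E(S)$ for the set of edges inside $S$. Consider the equations

$$x_i=1\quad(i\in V),\qquad x_{ij}-\sigma(x_i+x_j)=1-\sigma\quad(\{i,j\}\in\mathcal E), \tag{3.8}$$

together with $-\frac12\sum_{i\in V}x_i=-\frac k2$. Adding one zero column gives a square $Z$-matrix.

Let $S=\{i\in V:x_i>0\}$. Minimizing over the edge variables leaves

$$N+(1-\sigma)|\mathcal E|+\sum_{i\in S}|1-x_i|+\frac12\Big|k-\sum_{i\in V}x_i\Big|+\sigma\sum_{\{i,j\}\in\mathcal E}\min\{1,x_i+x_j\}.$$

Since $\frac12+\sigma d\le1$, we may take $x_i=1$ on $S$. The nonconstant part becomes

$$\tfrac12\big|k-|S|\big|+\sigma\big(d|S|-|\mathcal E(S)|\big).$$

Its second term lies in $[0,\frac12)$. So an optimal $S$ has $k$ elements and maximizes $|\mathcal E(S)|$ among such sets. The optimal value therefore decides whether there is a $k$-clique.

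*Part (iii).* Use (3.8) alone, and put $t=k+\binom k2$ and $\varepsilon=t-\sigma\binom k2$. Given a $k$-clique, set its vertex and edge variables to zero and satisfy all other equations exactly. This gives $t$ zero entries and residual $\varepsilon$.

Conversely, let $x\ge0$ have at least $t$ zero entries and residual at most $\varepsilon$. Let $U\subseteq V$ and $H\subseteq\mathcal E$ index its zero entries. Keep only the vertex equations and the equations of $H$. Since $\sigma d\le1$, replacing $x_i$ by 1 for $i\in V\setminus U$ does not increase their total residual. Hence

$$\varepsilon\ \ge\ |U|+|H|-\sigma|H\cap\mathcal E(U)| .$$

Because $\sigma|\mathcal E|<1$, this forces $|U|+|H|=t$ and $|H\cap\mathcal E(U)|\ge\binom k2$. Then $|U|\le k$, so $U$ is a $k$-clique. $\square$

## 4 An Application

In this section, we return to the power control model of [10] and [13, Section 4]. Once a set of links has been admitted, their signal to interference plus noise ratio targets take the form

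$$\bar Ax\ge\bar b,\qquad 0\le x\le e. \tag{4.1}$$

Here $x$ is the normalized power vector, $\bar b>0$ is the normalized noise, and the channel matrix $\bar A$ is a generalized $Z$-matrix. As in [13], we assume that (4.1) is feasible. The transmission power is $\tilde p^\top x$, where $\tilde p>0$.

Suppose now that transmitter $j$ also consumes a fixed circuit power $\lambda_j>0$ whenever it is on. The links in a set $E$ must meet their targets. Any other link $i$ may fall short, at a price $w_i>0$ per unit of deficit. The operator's problem is

$$\begin{array}{ll}\min & \lambda^\top\operatorname{sgn}(x)+\tilde p^\top x+w^\top\max\{\bar b-\bar Ax,\,0\}\\ \text{s.t.} & (\bar Ax)_E\ge\bar b_E,\quad 0\le x\le e,\end{array}\tag{4.2}$$

where the positive weights $w_i$ for $i\in E$ are arbitrary.

Consider $(R_1)$ with $A=\bar A$, $b=\bar b$ and $c=\tilde p$. It is feasible because (4.1) is, and Proposition 2.3 then gives $\mathcal F_E\ne\emptyset$. Proposition 3.1, applied with $r=\max\{\bar b-\bar Ax,0\}$, shows that its optimal value is a lower bound for (4.2).

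Let $x^S$ be obtained from a solution of $(R_1)$ as in Theorem 3.3 (i). Applying (3.4) to a feasible point of (4.1) gives $x^S\le e$. So $x^S$ is feasible for (4.2) and attains the lower bound.

Hence one linear program decides which transmitters to switch off. In the resulting allocation, every active link meets its target exactly. By Theorem 3.3 (iv), when the circuit powers are scaled up together, no transmitter in these allocations is switched back on and none increases its power.
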